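# Triangular Placement of Heat Sources Is Optimal for Layered and Nonlocal Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat sources held at a fixed temperature shield one another, so their total output depends on where they are placed. We determine the best placement for steady diffusion in media that are homogeneous and isotropic along a plane but may vary across it. Among all periodic planar placements of a given density, the triangular lattice maximizes the heat output, and hence the mean temperature when heat is lost only by uniform dissipation. This holds in three-dimensional layered slabs, for equal sources of any size whose horizontal sections are coaxial disks. It also holds for equal disks under fractional diffusion with dissipation. In particular, the triangular array of equal absorbing patches on a reflecting wall has the smallest access resistance, at every patch radius. All of these results follow from one theorem on convex submodular energies of several coupled fields. The proof uses no computer and no small parameter.

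## 1. Introduction

Kim, Xing, Fei-Fei and Kanade [1] built a segmentation method on the problem of placing K heat sources so that a diffusing system becomes as warm as possible. They showed that the temperature is submodular in the set of sources, so greedy placement attains a fraction 1 − 1/e of the optimum. This leaves open what the optimum is.

We answer that question for continuous media with no preferred position or direction in the plane of the sources. The difficulty is that a source of finite size adjusts the distribution of its flux to all the other sources. The objective is therefore not a sum over pairs. In a solid, heat can also leave the plane and return far away, so the induced planar problem is nonlocal.

Our approach treats the depth of the medium as a stack of coupled planar fields. We cut the solution for the triangular lattice into rigid pieces and fold them onto the Voronoi cells of an arbitrary placement. Submodularity of the coupling fixes the direction of the gradient in every layer. Together with convexity and the balance of torques, this is enough to show that folding does not increase the energy. The lattice solution is never computed.

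### 1.1. Relations to Previous Work

**Optimal location:** Fejes Tóth [2] proved triangular optimality for integrals of a monotone function of the distance to the nearest site. Buttazzo, Santambrogio and Varchon [3] studied the asymptotic placement of Dirichlet balls for the Poisson equation. Bucur, Buttazzo and de Villeroché [4] proved a honeycomb theorem for torsion with sufficiently small holes, under a constraint on the inradius. Small traps on Bravais lattices are compared asymptotically in [5]. Absorption by patches on a reflecting surface goes back to Berg and Purcell [6]; see [7] for periodic patterns.

**Crystallization:** For point particles, universal optimality of the triangular lattice was recently proved in [8]. Computer-assisted Voronoi comparisons settle the logarithmic energy [9] and planar Wigner crystallization [10]. These results concern pair energies of prescribed point charges, and do not cover conductors of finite size. Table 1 gives a comparison.

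| Work | Objects | Interaction | Size |
|---|---|---|---|
| This paper | Sources at fixed temperature | Many-body; 3D layered or nonlocal | Any |
| [2] | Sites | Nearest site only | – |
| [4] | Holes, fixed inradius | Planar Poisson equation | Small |
| [5] | Traps, Bravais lattices only | Planar eigenvalue | Asymptotically small |
| [8, 9, 10] | Point charges | Pairwise | Zero |

Table 1. Comparison with other results on triangular optimality.

**Transplantation:** Cutting and reassembling a symmetric extremal function is the idea of Dubinin's dissymmetrization [11]. Transplanted potentials, signed Voronoi triangles and identities at Voronoi vertices also occur in [10]. The stress tensor used below is classical. The new ingredients are two torque inequalities, centered at a source and at a Voronoi vertex, and a reduction of the unknown stress on a cell edge to a one-parameter family. They replace numerical knowledge of the solution.

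### 1.2. Summary of Contributions

All statements concern steady states and periodic placements of a given density, with any number of sources per period.

(1) We prove triangular optimality for any number of planar fields with a convex submodular coupling, which may be nonlinear (Theorem 1).

(2) We deduce it for three-dimensional layered slabs and sources with coaxial circular sections, with uniqueness under a mild nondegeneracy condition (Theorem 2). Absorbing disks on the wall of a half-space are a limiting case.

(3) We deduce it for disks under every dissipative diffusion generated by a complete Bernstein function of the Laplacian (Theorem 3).

## 2. Submodular Energies and Diffusion

### 2.1. Optimization on Coupled Layers

A *placement* is a set X of K points in a flat two-dimensional torus 𝕋, or equivalently a periodic subset of the plane. Let $d_X$ be the distance to X. Let R be the circumradius of the regular hexagon of area |𝕋|/K. The subscript △ refers to the triangular lattice of the same density, on its own torus.

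Given $a_1,\dots,a_n>0$, define

$$E(X)=\min_{v\in H^1(\mathbb T;\mathbb R^n)}\ \frac1{|\mathbb T|}\int_{\mathbb T}\Big(\sum_k a_k|\nabla v_k|^2+F(v,d_X)\Big). \tag{1}$$

We assume that F(v,s) is $C^2$ on $\mathbb R^n\times[0,\infty)$ and has the following properties.

- **(F1) Convexity:** $c_1I\preceq F_{vv}\preceq c_2I$ for some $c_1,c_2>0$.
- **(F2) Submodularity:** $F_{v_kv_l}\le0$ for k ≠ l.
- **(F3) Decay away from the sources:** $F_s\le0$, and $F_{v_ks}\ge0$ for all k.

For example, a term $(v_k-v_l)^2$ exchanges heat between two layers, and a term $v_k^2$ dissipates it. A term $\Lambda(s)\chi(v_k)$ heats layer k near the sources if Λ and χ are nonnegative and nonincreasing and χ is convex.

**Theorem 1 (Triangular optimality).** *Assume (F1)–(F3). Every placement satisfies*

$$E(X)\le E_\triangle-c_*\,\frac{|\{d_X>R\}|}{|\mathbb T|}. \tag{2}$$

*The constant $c_*$ depends only on the lattice minimizer u. It is at least the mean of $\sum_k a_k|\nabla u_k|^2$ over an edge of the hexagonal cell. The set $\{d_X>R\}$ has positive area unless X is a triangular lattice.*

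The proof is given in Section 3.

### 2.2. Examples: Layered Solids and Nonlocal Diffusion

**Layered solids:** Consider the slab 𝕋 × [0,H] with depth coordinate ζ. Its diffusion tensor is $\mathrm{diag}(D_\parallel,D_\parallel,D_\perp)$, where $D_\parallel(\zeta)$ and $D_\perp(\zeta)$ are smooth and positive. Its dissipation z(ζ) ≥ 0 is smooth. Each face is either insulated or *cold*, meaning held at zero. We assume that z ≢ 0 or that some face is cold.

A *source shape* is a nonempty compact set Γ ⊂ ℝ² × [0,H] that avoids the cold faces and whose nonempty horizontal sections are closed disks centered at the origin. Balls, vertical cylinders and flat patches on an insulated face are examples. Sources may overlap. Writing ∇ for the horizontal gradient, the heat output per unit area is the capacity

$$Q(X)=\inf_v\ \frac1{|\mathbb T|}\int_{\mathbb T\times[0,H]}\big(D_\parallel|\nabla v|^2+D_\perp v_\zeta^2+zv^2\big). \tag{3}$$

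Here v ∈ H¹ vanishes on the cold faces, and v ≥ 1 almost everywhere in a neighborhood of X + Γ. Minimizing sequences converge in H¹ to the steady temperature $u_X$.

If both faces are insulated, then $1-u_X$ is an admissible two-sided variation. This gives $Q(X)=|\mathbb T|^{-1}\int zu_X$. For constant z, maximizing Q is therefore the steady-state temperature maximization problem of [1].

**Theorem 2 (Layered solids).** *For every such slab, source shape and placement, $Q(X)\le Q_\triangle$. If all sections of Γ have radius less than R and some section has positive radius, then equality holds only for triangular lattices.*

A single plate is the special case in which nothing depends on ζ.

For a second case, take unit conductivity, z = 0, disks on the insulated face ζ = 0, and a cold face at ζ = H. The *access resistance* of the array is $\lim_{H\to\infty}(1/Q(X)-H)$. The expression is nondecreasing in H: for a thicker slab, use the trial function $c+(1-c)u_X$, continue it linearly to zero, and optimize c. Theorem 2 therefore gives the following.

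**Corollary.** *Among periodic arrays of equal absorbing disks on the reflecting wall of a half-space, with any given radius and density, the triangular array minimizes the access resistance.*

**Nonlocal diffusion:** Let

$$\psi(q)=z+aq+\int_{(0,\infty)}\frac{q}{q+t}\,\eta(dt),\qquad z>0,\quad a\ge0,\quad \eta\ge0,\quad\int\frac{\eta(dt)}{1+t}<\infty .$$

These are the complete Bernstein functions with ψ(0) > 0. They include $z+q^\alpha$ for 0 < α ≤ 1 [12]. Let $Q_\psi(X)$ be the infimum of $|\mathbb T|^{-1}\langle v,\psi(-\Delta)v\rangle$ over all v with v ≥ 1 near the closed disks of radius r centered at X. As above, this is z times the mean temperature.

**Theorem 3 (Nonlocal diffusion).** *For every such ψ, every r > 0 and every placement, $Q_\psi(X)\le Q_{\psi,\triangle}$.*

Theorems 2 and 3 are proved in Section 4.

## 3. Folding the Lattice Solution

By rescaling space and each field, we may assume $|\mathbb T|=2\sqrt3K$ and $a_k=1$. Put

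$$\gamma=\pi/6,\qquad \ell=1/\sqrt3,\qquad R=2/\sqrt3 .$$

The hexagonal cell consists of twelve copies of the triangle W with vertices O = (0,0), M = (1,0) and C = (1,ℓ). The source is at O. We write (s,φ) for polar coordinates about O, and t for the distance from C. Inequalities between vectors are componentwise.

### 3.1. The Solution in a Single Cell

The lattice minimizer u is unique, so it is even across each side of W. It solves $2\Delta u=F_v(u,d_\triangle)$. Since $d_\triangle$ is Lipschitz, elliptic regularity gives $u\in H^3\cap C^2$. Let

$$\partial_O=x\partial_y-y\partial_x,\qquad \partial_C=(\ell-y)\partial_x+(x-1)\partial_y$$

generate the counterclockwise rotations about O and C.

**Lemma 1.** *In W, each of $u_x$, $u_y$, $\partial_Ou$ and $\partial_Cu$ is nonpositive.*

*Proof.* Each of the four derivatives ∂ satisfies ∂s ≥ 0 in W. The function w = ∂u solves $2\Delta w=F_{vv}w+F_{vs}\,\partial s$. By (F1)–(F3),

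$$2w^+\cdot\Delta w\ge w^+\cdot F_{vv}w^+\ge0 .$$

Hence

$$\int_W|\nabla w^+|^2\le\int_{\partial W}w^+\cdot\partial_nw. \tag{4}$$

Add (4) for $u_x$ and $u_y$. Each side of W has a unit tangent e with nonnegative coordinates, and on that side $\nabla u_k=(\partial_eu_k)e$. The two boundary integrands therefore add up to $(\partial_eu)^+\cdot\partial_n\partial_eu$, which vanishes by symmetry. So $u_x^+$ and $u_y^+$ are constant. They vanish at M, and hence everywhere.

Next, $\partial_Ou$ vanishes on OM and OC and equals $u_y$ on MC. Likewise, $\partial_Cu$ vanishes on MC and OC and equals $\ell u_x$ on OM. Both are nonpositive on ∂W, and (4) finishes the proof. ∎

Let λ be the mean of $|\nabla u|^2+F(u,s)$ over MC, and set

$$f=|\nabla u|^2+F(u,s)-\lambda,\qquad c_*=-f(C).$$

Let p(x) = f(x,0) be the value of f on OM, and let g(t) = f(1,ℓ−t) be its value on MC. Set g(t) = 0 for t > ℓ. Note that $\int_0^\ell g=0$.

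**Lemma 2.** *We have p ≥ 0. The function $\bar g(t)=t^{-1}\int_0^tg$ is nondecreasing, and $c_*\ge\ell^{-1}\int_{MC}|\nabla u|^2$.*

*Proof.* Put U(τ) = u(1,ℓ−τ), and let s(τ) be the distance of this point from O. Then U′ ≥ 0 and U′(0) = 0. Since $u_x\le0$ in W and $u_x=0$ on MC, we have $u_{xx}\ge0$ on MC. Thus $F_v\ge2U''$ there.

Let P be the point of MC at distance t from C, or let P be any point of OM and put t = ℓ. For τ < t we have u(P) ≥ U(t) ≥ U(τ) and |P| ≤ s(τ). By (F3) and convexity,

$$F(u(P),|P|)\ge F(U(\tau),s(\tau))+2U''(\tau)\cdot\big(u(P)-U(\tau)\big).$$

The integral of the last term over [0,t] is

$$2U'(t)\cdot(u(P)-U(t))+2\int_0^t|U'|^2\ \ge\ \int_0^t|U'|^2 .$$

Therefore $f(P)\ge\bar g(t)+|\nabla u(P)|^2$. On OM this gives $p\ge\bar g(\ell)=0$. On MC it gives $\bar g'=(g-\bar g)/t\ge|U'|^2/\ell$. Finally, $c_*=\bar g(\ell)-\bar g(0)$. ∎

Since $g=(t\bar g)'$ and $\bar g(\ell)=0$, Lemma 2 writes g as a nonnegative mixture:

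$$g=\int_0^\ell g_\tau\,\bar g'(\tau)\,d\tau,\qquad g_\tau=\tau\,\mathrm{Dirac}_\tau-\mathbf 1_{[0,\tau)}. \tag{5}$$

Define

$$\mu=\int_{OC}f\,s\,ds,\qquad m=\int_0^\ell g(t)\,t\,dt,$$

$$\Pi(L)=\int_{\min(L,1)}^1p(x)\,x\,dx,\qquad Y(L)=\int_0^{\sqrt{(L^2-1)_+}}g(\ell-y)\,y\,dy .$$

The function Π is nonnegative and nonincreasing, and it vanishes for L ≥ 1.

**Lemma 3 (Torque inequalities).** *We have $\int_0^1p(x)x\,dx=\mu+m$. For every P ∈ W,*

$$\int_{OP}f\,s\,ds\ \ge\ \mu+m-\Pi(|OP|)+Y(|OP|), \tag{6}$$

$$\int_{CP}f\,t\,dt\ \ge\ \int_0^{|CP|}g(t)\,t\,dt. \tag{7}$$

*Proof.* The symmetric tensor $\sigma=fI-2\sum_k\nabla u_k\otimes\nabla u_k$ satisfies $\operatorname{div}\sigma=F_s\nabla s$. For every unit vector n we have n·σn ≤ f. On the sides of W, with n the normal, σn = fn.

For (6), follow the circle about O clockwise from P until it meets the path O–M–C. Apply the divergence theorem to σξ, where ξ is the vector field of $\partial_O$, in the region bounded by OP, this arc and the path. The divergence is zero. The outward fluxes are as follows.

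- Through OP, the flux is at most $\int_{OP}fs\,ds$.
- Through the arc, its density is $-2u_s\cdot\partial_Ou\le0$, by Lemma 1.
- Through the path, it is $-\int fs\,ds$, where s parametrizes the path.

Hence

$$\int_{OP}fs\,ds\ge\int_0^1px\,dx-\Pi(|OP|)+Y(|OP|).$$

For P = C this is an equality, and Y(R) = −m. This proves the identity and (6).

For (7), follow the circle about C counterclockwise from P to the path C–M–O, and use the field of $\partial_C$. The divergence is now $F_s\,\partial_Cs\le0$. The flux through CP is at least $-\int_{CP}ft\,dt$. On the arc its density is $-2u_t\cdot\partial_Cu\ge0$, since $u_t\ge0$ by Lemma 1. Through the path it is $\int ft\,dt$. The part of this last integral on OM is nonnegative by Lemma 2, and we drop it. ∎

### 3.2. Construction of the Folded Field

**Extension:** Let 𝓗 be the closed half-disk with diameter OC that contains M. It consists of W and two circular segments. Define ũ on 𝓗 to be u on W, u(s,0) below OM, and U(t) beyond MC. This is well defined and Lipschitz, because s ≤ 1 in the first segment and t ≤ ℓ in the second.

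Below OM, the energy density of ũ is λ + p(s). Beyond MC, it is at most λ + g(t). Indeed, such a point is farther from O than the point of MC with the same t, and $F_s\le0$.

**Folding:** Lift X to the plane and fix a periodic Delaunay triangulation. It has 3K edges and 2K triangles per period. Each edge has a dual Voronoi edge, which may be a single point. Call a Voronoi edge *active* if it meets $\{d_X<R\}$, and trim each active edge to its part in $\{d_X\le R\}$.

The part of a Voronoi cell within distance R of its site is a union of circular sectors and of triangles over the trimmed edges. Define a field v as follows.

- Cut each triangle along the angle bisector at its site. Move each half isometrically so that the site goes to O, the original side of the triangle runs along OC, and the half lies on the same side of OC as M. Let v be the pullback of ũ.
- On each sector, let $v=u(d_X\,C/R)$.
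- On $\{d_X>R\}$, let v = u(C).

Each half lands in 𝓗, because it is contained in half of an isosceles triangle with legs R. The definitions agree on bisectors, on radial sides and on arcs. They also agree across Voronoi edges, since the two triangles over an edge are mirror images. Thus v ∈ H¹, and v is a trial field for (1).

### 3.3. The Energy of a Single Triangle

Let T be one of these triangles, and let h be the distance from its site to the line of its base. Let the endpoints of the base be at distances $\rho_1R$ and $\rho_2R$ from the site, where $\rho_j\le1$. Let $\theta_j\in(-\pi/2,\pi/2)$ be the angle at the site between the perpendicular to the base and the j-th endpoint, signed so that the apex angle is $\theta_1+\theta_2$. Put

$$\delta_j=\gamma-\theta_j,\qquad\text{so that}\qquad h=\rho_jR\cos\theta_j=\rho_j(\cos\delta_j+\ell\sin\delta_j).$$

Define

$$J(T)=\int_T\big(|\nabla v|^2+F(v,d_X)-\lambda\big)-\mu(\theta_1+\theta_2),\qquad c_0=\int_Wf-\mu\gamma .$$

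To each endpoint assign the *charge*

$$G_j=\int_0^{\delta_j}\Pi\big(\min(\rho_j,h\sec\xi)\big)\,d\xi . \tag{8}$$

Integrals over angles are oriented, and sec ξ means +∞ for ξ ≥ π/2. If $\delta_j\le0$, then $h\sec\delta_j\le\rho_j$, so the minimum in (8) is always h sec ξ.

**Proposition 4.** *For every triangle with $\rho_1,\rho_2\le1$, folded as above, $J(T)\le2c_0+G_1+G_2$.*

*Proof.* By continuity we may assume $\theta_1+\theta_2>0$. Label the endpoints so that $\theta_1\le\theta_2$. Then $\theta_2>0$ and $\rho_1\le\rho_2$. Put $\varepsilon=(\delta_1+\delta_2)/2<\gamma$.

The two halves of T are moved to the triangles $T_j=OC_jB$, where $C_j=\rho_jC$. Their common vertex $B=(x_B,y_B)$ has polar angle ε. The side $C_jB$ has direction $(\sin\delta_j,-\cos\delta_j)$, and lies on the line $s=h\sec(\varphi-\delta_j)$.

**Step 1: Comparison with W.** We split $W\setminus T_j$ into two regions. The first is $\{0<\varphi<\varepsilon,\ s<L_j(\varphi)\}$, which is empty if ε ≤ 0. The second, $\Omega_j$, is star-shaped about C. There are three types of halves.

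- **Type I: $\delta_j\le0$.** Let $L_j(\varphi)=h\sec(\varphi-\delta_j)$. Then $\Omega_j$ is the part of W beyond the line $C_jB$.
- **Type II: $\delta_j>0$ and $x_B\le1$.** Let B′ = B if ε > 0. Otherwise let B′ be the point where $C_jB$ meets OM. Its abscissa x′ lies in $[\rho_j,1]$. Let $L_j(\varphi)=x'\sec\varphi$ for φ > 0. Then $\Omega_j$ is the union of W ∩ {x > x′} and the triangle with vertices $C_j$, B′ and x′C.
- **Type III: $x_B>1$.** Here ε > 0, and both $\delta_1$ and $\delta_2$ are positive. Let $L_j(\varphi)=\sec\varphi$. Then $\Omega_j$ is the part of the triangle $CC_jB$ that lies in W.

For ε < φ < 0, put $L_j(\varphi)=h\sec(\varphi-\delta_j)$ in every case. This describes the part of $T_j$ below OM.

Apply (6) to the first region and (7) to $\Omega_j$. A ray of length L below OM contributes exactly μ + m − Π(L). The part of $T_j$ beyond MC has density at most g(t) after λ is subtracted. Using $2\varepsilon=\delta_1+\delta_2$, we obtain

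$$J(T)-2c_0\ \le\ \sum_{j}\int_0^\varepsilon\Pi(L_j)\,d\varphi\ -\ \sum_j\Big(\delta_jm+V_j+\int_0^{\varepsilon_+}Y(L_j)\,d\varphi\Big), \tag{9}$$

where $V_j$ is the difference of area integrals

$$V_j=\int_{\Omega_j}g(t)-\int_{T_j\cap\{x>1\}}g(t).$$

**Step 2: The first sum in (9) is at most $G_1+G_2$.** Suppose first that $\delta_2>0$. Both $L_j$ are then at least $\rho_2$ on [0,ε]. So the sum is at most

$$2\varepsilon\,\Pi(\rho_2)\le\delta_1\Pi(\rho_1)+\delta_2\Pi(\rho_2)\le G_1+G_2 .$$

Now suppose that $\delta_2\le0$. Since $\varepsilon-\delta_2=\delta_1-\varepsilon$,

$$\int_0^\varepsilon\Pi(L_2)\,d\varphi=G_2+\int_0^{\delta_1-\varepsilon}\Pi(h\sec\xi)\,d\xi .$$

If ε > 0, the term j = 1 is at most $\varepsilon\Pi(\rho_1)$, and its sum with the last integral is at most $G_1$. If ε ≤ 0, that sum equals $\int_0^{\delta_1}\Pi(h\sec\xi)\,d\xi$, which is again at most $G_1$.

**Step 3: The second sum in (9) is nonnegative.** This sum is linear in g. By (5), it suffices to treat $g=g_\tau$ with 0 < τ < ℓ, and we may ignore finitely many values of τ. Then m = τ²/2. If D is the disk of radius τ about C, the integral of g(t) over a region A becomes

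$$\nu(A)=\tau\,\mathrm{length}(A\cap\partial D)-\mathrm{area}(A\cap D).$$

Let $N=(1,\tan\varepsilon_+)$, and put

$$\tau'=\min(\tau,|CN|),\qquad m'=(\tau^2-\tau'^2)/2\ge0 .$$

*The terms involving Y.* For 0 < φ < ε we have $L_j\le\sec\varphi$. Hence $y=\sqrt{(L_j^2-1)_+}$ is at most tan φ. Direct integration gives Y = 0 if y < ℓ − τ, and $Y=(\ell^2-y^2-\tau^2)/2$ if y > ℓ − τ. In the second case $\ell^2-y^2\ge(\ell-y)^2\ge|CN|^2$. It follows that always Y ≥ −m′, and also $Y\ge-my^2/\ell^2=-3my^2$. Therefore

$$\sum_j\int_0^{\varepsilon_+}Y(L_j)\,d\varphi\ \ge\ -\min\{\,2\varepsilon_+m',\ 6(\ell-\gamma)m\,\}. \tag{10}$$

*The steep case.* Suppose $\delta_1>4\pi/9$. Then $\delta_2<0$, so the second half has Type I and the first has Type II. Thus $V_1\ge-\mathrm{area}(W\cap D)=-\pi m/3$, and $\delta_1m+V_1\ge\pi m/9$. We show below that $\delta_2m+V_2\ge0$. Since π/9 > 0.34 > 6(ℓ − γ), inequality (10) finishes this case.

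*The remaining cases.* It now suffices to prove

$$\delta_jm+V_j\ \ge\ (\delta_j)_+\,m'\qquad\text{whenever }\delta_j\le4\pi/9. \tag{11}$$

Indeed, $(\delta_1)_++(\delta_2)_+\ge2\varepsilon_+$, so (10) and (11) give the claim.

We use one observation. Consider a segment of length Λ that starts on OC and makes an angle of at most π/2 with the direction from C to O. Its intersection with D is an initial part of length at most τ. When ν is sliced by parallel lines, each crossing of ∂D has weight at least τ. Consequently:

> (∗) The segment contributes at least $-\Lambda\,\mathbf 1_{\Lambda\le\tau}$. If it ends outside D, its contribution is nonnegative.

*Type I.* The region $\Omega_j$ consists of a wedge of angle $|\delta_j|$ at C and of parallel segments from $C_jC$ to OM. The side OM lies outside D. So the wedge has measure $|\delta_j|m$, and the segments contribute nonnegatively by (∗). This proves (11).

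*Type II.* Slice $\Omega_j$ by vertical segments that start on OC. Those with x > x′ end on OM and contribute nonnegatively. The others have length

$$\Lambda=(x-\rho_j)(\ell+\cot\delta_j)\le x'|CN|\le|CN| .$$

By (∗),

$$V_j\ge-\frac{\tau'^2}{2(\ell+\cot\delta_j)} .$$

It remains to check that 1/(ℓ + cot δ) ≤ δ on (0, 4π/9]. The difference δ − 1/(ℓ + cot δ) vanishes at 0 and has derivative $1-(\cos\delta+\ell\sin\delta)^{-2}$. It therefore increases up to π/3 and then decreases. At 4π/9 it exceeds 1.39 − 1.33 > 0. This proves (11).

*Type III.* In terms of triangles, $V_j=\nu(CC_jB)-\nu(CBN)$. Put α = ∠NCB and $\beta=\angle CBC_j$, so that $\alpha+\beta=\delta_j$.

Since B ∈ 𝓗, it lies between N and the foot of the perpendicular from C to the line OB. So every ray from C in the triangle CBN has length at most |CN|. Along such a ray, $\int g\,t\,dt$ is nonpositive unless the ray crosses ∂D. If it does, the integral equals τ²/2 and τ′ = τ. Hence

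$$\nu(CBN)\le\alpha\,\tau'^2/2 .$$

The angle bisector theorem gives $|BC_1|\le|BC_2|$, and $\theta_2>0$ gives $|BC_2|\le|BC|$. So every ray from B in the triangle $CC_jB$ has length at most b = |BC|, and b ≤ |CN|.

If b ≤ τ, the triangle has area at most $\beta b^2/2\le\beta\tau'^2/2$. If b > τ, then τ′ = τ, and a ray that meets D enters it at distance at least b − τ from B. Its contribution per unit angle is then at least

$$\tau(b-\tau)-\int_{b-\tau}^{b}\varrho\,d\varrho=-\tau^2/2 .$$

In both cases $\nu(CC_jB)\ge-\beta\tau'^2/2$. Thus $V_j\ge-\delta_j\tau'^2/2$, which is (11). ∎

Taking $\rho_1=\rho_2=1$ and $\theta_1=\theta_2=0$ gives $J=G_1=G_2=0$. Proposition 4 therefore shows that $c_0\ge0$.

### 3.4. Summation over the Placement

**Lemma 5.** *The total charge of all endpoints of trimmed active edges is nonpositive.*

*Proof.* An endpoint with ρ = 1 has θ > 0, because its edge contains points closer to the site. If δ ≤ 0, its charge is nonpositive. If δ > 0, then 0 < θ < γ, so h ≥ 1 and the charge is zero.

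The other endpoints come in triples, one for each Delaunay triangle of circumradius ρR < R. In such a triple, $\theta_j$ is π/2 minus an angle of the triangle. Hence $\delta_1+\delta_2+\delta_3=0$. Let $h_j$ be the three heights. The total charge of the triple is then

$$\sum_j\int_0^{\delta_j}k_j(\xi)\,d\xi,\qquad k_j(\xi)=\Pi\big(\min(\rho,h_j\sec\xi)\big)-\Pi(\rho).$$

Each $k_j$ is nonnegative and nonincreasing in |ξ|. Terms with $\delta_j\le0$ are nonpositive. If $0<\delta_j\le2\gamma$, then $h_j\ge\rho$ and $k_j=0$.

Suppose finally that $\delta_1>2\gamma$, that is, $\theta_1<-\gamma$. Since $\theta_2+\theta_3=\pi/2+|\theta_1|$, both $\theta_2$ and $\theta_3$ exceed $|\theta_1|$. Thus $\delta_2,\delta_3<0$ and $k_2,k_3\ge k_1$. As $\delta_1=|\delta_2|+|\delta_3|$ and $k_1$ is nonincreasing,

$$\int_0^{\delta_1}k_1\le\int_0^{|\delta_2|}k_2+\int_0^{|\delta_3|}k_3 .\qquad∎$$

**Proof of Theorem 1.** Subtract λ from the energy density of v. Each sector then contributes μ times its angle. On $\{d_X>R\}$ the density is at most $f(C)=-c_*$, by (F3). The angles at each site add up to 2π. There are at most 3K active edges, and each carries two congruent triangles. Proposition 4, Lemma 5 and $c_0\ge0$ give

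$$|\mathbb T|\,E(X)\le\lambda|\mathbb T|+2\pi\mu K+12Kc_0-c_*|\{d_X>R\}| .$$

Since 2π = 12γ and |𝕋| = 12K|W|, the first three terms add up to $12K\int_W(f+\lambda)=|\mathbb T|E_\triangle$. This proves (2). The bound on $c_*$ is part of Lemma 2.

If the open set $\{d_X>R\}$ has zero area, then every Delaunay triangle has circumradius at most R. Its area is then at most $3\sqrt3R^2/4=|\mathbb T|/(2K)$, with equality only for the equilateral triangle of circumradius R. The 2K triangles fill 𝕋, so X is a triangular lattice. ∎

## 4. From Layers to Continuous Media

Fix a convex nonincreasing $C^2$ function χ with bounded second derivative, positive on (−∞,1) and zero on [1,∞).

### 4.1. Proof of Theorem 2

**Soft sources:** The distance from (x,ζ) to Γ is a function d(|x|,ζ) that is nondecreasing in |x|. For ε > 0, put

$$\Lambda(s,\zeta)=\int_s^\infty(s'-s)^2\big(\epsilon-d(s',\zeta)\big)_+\,ds' .$$

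This function is continuous, and it is $C^2$ and nonincreasing in s. It is positive exactly where d < ε. Replace the source constraint in (3) by the additional density $j\Lambda(d_X,\zeta)\chi(v)$.

As j → ∞, every weak limit of the penalized minimizers is at least 1 on the ε-neighborhood of X + Γ. By lower semicontinuity, the minima converge to the capacity of that neighborhood. As ε → 0, these capacities converge to Q(X) by definition. The quadratic form in (3) is equivalent to the squared H¹ norm, so the minimizers converge in H¹ in both limits.

**Finitely many layers:** Fix ε and j, and take a uniform grid in ζ. Replace $v_\zeta$ by difference quotients, and integrate the other terms by the trapezoidal rule. Layers on cold faces are set to zero. For a fine grid, this is an energy of the form (1) that satisfies (F1)–(F3).

Its minimum converges to the penalized minimum. For the upper bound, sample a smooth function. For the lower bound, interpolate the discrete minimizer linearly in ζ. By truncation its values lie in [0,1]. Convexity and uniform continuity of the coefficients then bound the energy of the interpolant by (1 + o(1)) times the discrete energy, plus o(1). The interpolants thus form a minimizing sequence, and they converge in H¹.

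Theorem 1 applies to every discrete problem. Passing to the three limits gives $Q(X)\le Q_\triangle$.

**Uniqueness:** Take a diagonal sequence of discrete problems along which both minima converge and the lattice interpolants converge in H¹ to the lattice temperature u. Suppose that X is not triangular and that $Q(X)=Q_\triangle$. By (2), the constants $c_*$ tend to zero. Their lower bound and the convergence of traces show that u is independent of y on the wall MC × [0,H].

The vertical line over C avoids the sources, and u is smooth near it. There $u_y$ solves the same linear elliptic equation as u. On the wall we have $u_y=0$, and $u_{xy}=0$ by symmetry. So $u_y$ can be continued by zero across the wall as a solution. A solution of a second-order elliptic equation with smooth coefficients that vanishes on an open subset of a connected domain vanishes identically [13]. Hence $u_y=0$ in the component of the source-free region that contains this line. Rotation by 2π/3 about C gives ∇u = 0 there.

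Every source-free point can be joined horizontally to the line over some Voronoi vertex without meeting a source. Also, u = 1 almost everywhere on the sources. So u depends only on ζ. It takes its maximum value 1 at any level where Γ has a section of positive radius. Apply the strong maximum principle over C at that level, or Hopf's lemma if the level is an insulated face. This gives u ≡ 1, which is impossible when z ≢ 0 or a face is cold. ∎

### 4.2. Proof of Theorem 3

Replace the constraint by a penalty $j\Lambda(d_X)\chi(v)$ as above. Suppose first that a > 0 and that η has finitely many atoms, of masses $\eta_i$ at the points $t_i$. Minimizing each Fourier coefficient separately gives

$$\langle v,\psi(-\Delta)v\rangle=\min_{(w_i)}\int_{\mathbb T}\Big(a|\nabla v|^2+zv^2+\sum_i\eta_i\big(t_i^{-1}|\nabla w_i|^2+(v-w_i)^2\big)\Big).$$

With the penalty added, this energy satisfies (F1)–(F3). So Theorem 1 applies.

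A general ψ is a pointwise limit of such symbols, all bounded below by z. For a fixed penalty, the minima converge. The upper bound follows by testing with trigonometric polynomials. The lower bound follows from weak compactness in L², Fatou's lemma for the Fourier series, and convexity of the penalty. Finally, let j → ∞ and then ε → 0 as in Section 4.1. ∎

## 5. Conclusion

For media that are homogeneous and isotropic along a plane, convexity and submodularity of the energy are enough to identify an optimal periodic placement of equal, rotationally symmetric sources. The same lattice is optimal for every source size, for every smooth layering, and for fractional diffusion with dissipation. The proof relies on the minimum principle of the steady state. It does not decide whether the triangular lattice is also the warmest placement at each finite time, and it does not apply to the inhomogeneous image graphs of [1].
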